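# Signal Recovery in Strongly Correlated Dictionaries Using Orthogonal Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal Least Squares (OLS) is known to recover a $K$-sparse vector of length $N$ from $\mathcal O(K\log(N/K))$ measurements when the dictionary has i.i.d. Gaussian entries. We extend this guarantee to Gaussian columns with an arbitrary covariance, to which a log-concave component of any strength may be added in $r$ leading directions. The algorithm is unmodified, and the covariance enters the recovery condition only through the ratio of two eigenvalues. Up to an additive polylogarithmic term, $\mathcal O((K+r)\log(N/K))$ measurements then suffice for every generalized hybrid dictionary of order $r$, whatever its coherence. For Gaussian columns whose covariance has a condition number polynomial in $N$, $KN^{o(1)}$ measurements suffice. Finally, we show that a warm start lowers the requirement for hybrid dictionaries to $(2+\varepsilon)K\ln(N/K)+\mathcal O(K+r+\log N)$.

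## I. Introduction

Compressed sensing (CS) seeks to reconstruct a vector $x\in\mathbb R^N$ with at most $K$ nonzero entries from $M\le N$ measurements
$$y=\Phi x .$$
For i.i.d. Gaussian $\Phi$, Basis Pursuit needs about $2K\ln(N/K)$ measurements when $N/K$ is large [2]. The classical greedy alternatives are Orthogonal Matching Pursuit (OMP) and OLS [3]. Tropp and Gilbert [4] proved that OMP succeeds in $K$ iterations from $\mathcal O(K\log N)$ measurements, and Fletcher and Rangan [5] lowered the constant to $2$.

Mukhopadhyay, Vashishtha and Chakraborty [1] studied OLS warm-started with a dummy column. Their main result, Theorem V.1, gives recovery with probability $1-\delta$ for i.i.d. Gaussian $\Phi$ when
$$M>CK\ln\frac{N}{Kc(\delta)}+K+1 .$$
Its proof assumes $N>K^{3/2}$. Hashemi and Vikalo [6] obtained a related bound. If more than $K$ iterations are allowed, the order $K\log(N/K)$ follows from the restricted isometry property (RIP), by Zhang [7] for OMP and Foucart [8] for OLS. Li et al. [9] reduced the number of OLS iterations to $\lceil2.8K\rceil$.

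These results do not cover strongly correlated dictionaries. The bounds based on sparse eigenvalues [10]–[12] deteriorate polynomially as small sets of normalized columns approach linear dependence. Yet Soussen et al. [13] observed that OLS behaves well on the highly coherent *hybrid* dictionaries. In [1] these were generalized to order $r$, and the behavior was attributed to a "decorrelation" of the projected columns. That argument assumes that the earlier selections are correct and gives no bound on $M$.

Correlation can also be treated by changing the algorithm, for example by whitening or by the rescaled Lasso [14]. The latter uses $\mathcal O((K^2+r)\log N)$ samples in a related model with $r$ latent factors. Our question is what OLS achieves by itself.

### A. Main Objectives

Let $\delta$ be the failure probability and $L=\ln(N/\delta)$.

- We prove a recovery theorem for unmodified OLS on a broad class of correlated dictionaries (Theorem V.1). It places no upper bound on the dominant components and no lower bound on the smallest eigenvalues.
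- For any Gaussian column covariance with condition number $\kappa$, we obtain a bound that grows more slowly than every power of $\kappa$ (Corollary V.1).
- For generalized hybrid dictionaries of every order $r$ and every strength, we show that $\mathcal O((K+r)\ln(eN/K)+L^9)$ measurements suffice (Corollary VI.1).
- With a warm start we replace $L^9$ by $L$, remove the logarithmic factor on $r$, and obtain the leading constant $2+\varepsilon$ (Theorem VI.1).

## II. Description of OLS for CS

### A. Notation

Throughout, $N\ge2$ and $0<\delta<1/2$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_V$ for the orthogonal projection onto $V$. The columns of $\Phi$ are $\phi_j$, and $\Phi_J$ is the submatrix indexed by $J$. The letters $C,c$ denote positive absolute constants that may change from line to line.

We fix a set $S$ of $K\ge1$ indices and call them *true*. The other indices are *false*. The measurements are
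$$y=\Phi x+\mathbf e,\qquad \operatorname{supp}x\subseteq S .$$
The signal $x$ and the noise $\mathbf e$ may be arbitrary measurable functions of $\Phi_S$.

### B. OLS algorithm

Let $T^k$ be the set selected after $k$ iterations, with $T^0=\emptyset$. Let $P_k$ project onto the orthogonal complement of the columns in $T^k$, and let $x^k$ be the least squares estimate supported on $T^k$. Put
$$y_k=P_ky=y-\Phi x^k,\qquad E_k=\|y_k\|^2,\qquad v_k=y_k/\|y_k\| .$$
Step $k$ forms $T^{k+1}$ by adding the unselected column with the largest score
$$f_k(\phi)=\frac{|\langle v_k,\phi\rangle|}{\|P_k\phi\|}$$
[1, Lemma 1]. Ties go to the smallest index. If $\gamma_k$ is the winning score, then $E_{k+1}=(1-\gamma_k^2)E_k$.

Scores do not change when columns are rescaled. Since $x$ may depend on $\Phi_S$, all our exact recovery statements also hold for normalized columns.

### C. Number of iterations

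The following deterministic bound is in the spirit of [7], [8], [10]. It involves the true columns only through their projected norms.

**Lemma II.1.** *Suppose that $\|y_k\|>2\|\mathbf e\|$ for $k_0\le k\le k_1$, and that $\|\Phi h\|^2\ge\alpha\|h\|^2$ for all $(k_1+K)$-sparse $h$, where $\alpha>0$. Then*
$$k_1-k_0\le K+\frac{36}{\alpha}\sum_{i\in S}\|P_{k_0}\phi_i\|^2 .$$

*Proof.* See Appendix A. ∎

## III. Random Measurement Ensembles

A probability measure $\mu$ is *log-concave* if
$$\mu\big((1-\rho)\mathcal A+\rho\mathcal D\big)\ge\mu(\mathcal A)^{1-\rho}\mu(\mathcal D)^{\rho}\tag{1}$$
for all Borel sets $\mathcal A,\mathcal D$ and $0<\rho<1$. Gaussian measures and uniform measures on convex bodies are log-concave. The class is closed under products and affine maps [15].

**Definition 1.** A *dictionary of type* $(\Sigma,r)$ has i.i.d. columns distributed as
$$\phi=n+b .$$
Here $n\sim\mathcal N(0,\Sigma)$, and $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_M>0$. The vector $b$ is log-concave, is independent of $n$, and lies in the span of $r$ leading eigenvectors of $\Sigma$. It need not be centered. We write $\mu$ for the law of $\phi$.

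**Uncorrelated dictionary.** This is the case $\Sigma=I/M$, $r=0$.

**Generalized hybrid dictionary** [1, Definition 1]. Here $\Sigma=I/M$ and $b=\sum_{j\le r}u_ja_j$, with orthonormal vectors $a_j$ and i.i.d. $u_j$ uniform on $[0,T)$. As $T\to\infty$, the smallest singular value of any $r+1$ normalized columns tends to zero, so the RIP fails.

We use the following known facts. In (F1)–(F3), $X$ is a log-concave vector in $\mathbb R^d$.

- **(F1)** [16] If $\mathbb E\|X\|^2>0$, then $\mathbb P\big(\|X\|\le z(\mathbb E\|X\|^2)^{1/2}\big)\le Cz$.
- **(F2)** If $\mathbb EXX^\top\preceq\beta I$, then $\mathbb P\big(\|X\|>C\sqrt\beta(\sqrt d+z)\big)\le e^{-z}$ for $z\ge1$ [17]. A matrix formed by at most $d$ independent copies of $X$ has norm at most $C\sqrt{\beta d}$ with probability at least $1-Ce^{-c\sqrt d}$ [18]. The references treat isotropic vectors, and the general case follows by an affine map.
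- **(F3)** [19] If $\operatorname{Cov}X\succeq I$, the density of $X$ is at most $C^d$. Hence $\mathbb P(\|X\|\le z\sqrt d)\le(Cz)^d$.
- **(F4)** Let $G$ have $s$ i.i.d. $\mathcal N(0,\Sigma')$ columns. With probability at least $1-2e^{-z^2}$, every unit vector $h$ satisfies
$$\big|\,\|Gh\|-\sqrt{\operatorname{tr}\Sigma'}\,\big|\le C\|\Sigma'\|^{1/2}(\sqrt s+z).$$
This is the standard consequence of Bernstein's inequality and a net [20].

## IV. Properties of Projected Correlated Dictionaries

Let $\Phi$ be of type $(\Sigma,r)$. For an integer $1\le t\le N$, put
$$m=\Big\lceil C_*t\ln\frac{eN}{t}\Big\rceil,\qquad \chi=\frac{\lambda_{t+1}}{\lambda_m},\qquad Q=\sum_{i=1}^M\min(\lambda_i,\lambda_m).\tag{2}$$
In this section we assume
$$m\le M\le N,\qquad t\ge r+\chi K+C_*\chi^{3/2}L^{7/2}\sqrt M .\tag{3}$$

Three absolute constants $C_0,C_1,C_2$ are fixed in Section V, and $C_*$ is taken large after them. Unnumbered constants depend on none of these four. Condition (3) implies $N\ge C_*t$ and $t\ge C_*^2\chi^3L^7$.

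Call an event *negligible* if its probability is at most $Ce^{-2L}$. Since $N\ge C_*$, a bounded number of negligible events have total probability below $\delta$.

Rescale $\Phi$ and $\mathbf e$ so that $4\chi Q=1$, and set
$$\alpha=\frac1{20\chi},\qquad \sigma^2=\frac{\alpha}{64M},\qquad w=\frac{C_1L}{\sqrt t},\qquad p=\lceil C_2L\rceil .$$
By (3), a large $C_*$ makes each of
$$\frac{Lw}{\sqrt\alpha},\qquad \frac{pw\ln(2p)}{\sqrt\alpha},\qquad \frac{pw^2}{\alpha}\cdot\frac{\sqrt L}{\sigma}\tag{4}$$
smaller than any prescribed constant.

In the eigenbasis of $\Sigma$, write
$$\phi=A\xi+\phi^\flat .$$
Here $A\xi$ consists of the first $t$ coordinates, with $\xi\in\mathbb R^t$ log-concave and $\mathbb E\xi\xi^\top=I$. The remainder $\phi^\flat$ is centered Gaussian because $t\ge r$. Its covariance has trace at most $\chi Q$ and norm $\lambda_{t+1}\le\chi Q/m$. Let $\Xi$ and $\Phi^\flat$ have columns $\xi_j$ and $\phi_j^\flat$.

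Let $H$ be the span of the eigenvectors with eigenvalue at least $\sigma^2$. It contains the first $m$ eigenvectors, since $\lambda_m\ge Q/M\ge\sigma^2$.

### A. Smallest Singular Values

**Lemma IV.1.** *Outside a negligible event, every $C_0t$-sparse $h$ satisfies*
$$\|\Phi^\flat h\|\le\|h\|,\qquad \|\Phi h\|\ge\sqrt\alpha\,\|h\|,\qquad \|\Pi_{H^\perp}\Phi h\|\le\tfrac16\|\Phi h\| .\tag{5}$$

*Proof.* Apply (F4) with $s=C_0t$ and $z^2=s\ln(eN/s)+2L$, and take a union bound over supports. For large $C_*$, the deviation in (F4) is at most $\frac14\sqrt{m\|\Sigma'\|}$. Let $\|h\|=1$.

For $\phi^\flat$ this gives $\|\Phi^\flat h\|\le\frac54\sqrt{\chi Q}\le1$.

Next, shrink each coordinate $i>t$ so that its variance is $\min(\lambda_i,\lambda_m)$. The new covariance has trace at least $Q/2$ and norm $\lambda_m\le Q/m$. Hence
$$\|\Phi h\|\ge\big(2^{-1/2}-\tfrac14\big)\sqrt Q\ge\sqrt{Q/5}=\sqrt\alpha .$$

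Finally, $\Pi_{H^\perp}\phi$ is centered Gaussian with covariance at most $\sigma^2I$. Thus $\|\Pi_{H^\perp}\Phi h\|\le\frac54\sigma\sqrt M\le\sqrt\alpha/6$. ∎

**Lemma IV.2.** *Let $d=\lceil L\rceil$. Outside a negligible event, $\max_j\|\xi_j\|\le C\sqrt t$ and $\|\Xi_S\|\le C\sqrt t$. Moreover, for every $J$ with $|J|=2t$, the matrix $\Xi_J\Xi_J^\top$ has at most $d$ eigenvalues below $ct$ and none below $e^{-10L}$.*

*Proof.* See Appendix B. ∎

Consequently, any $2t$ selections remove the strong correlation in all but $d$ directions. To see this, take $J=T^{2t}$, and let $Z$ be spanned by the $d$ lowest eigenvectors of $\Xi_J\Xi_J^\top$. From $P_{2t}\Phi_J=0$ we get
$$P_{2t}A=-P_{2t}\Phi_J^\flat\,\Xi_J^\top(\Xi_J\Xi_J^\top)^{-1}.\tag{6}$$
On the events of the two lemmas, this gives
$$\|P_{2t}A\|\le e^{5L},\qquad \|P_{2t}A\Pi_{Z^\perp}\|\le C/\sqrt t .\tag{7}$$

Define two linear functions of $\phi$ by
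$$\zeta=\Pi_Z\xi,\qquad \phi^\circ=P_{2t}\big(A\Pi_{Z^\perp}\xi+\phi^\flat\big).$$
For $k\ge2t$ we have $P_k\phi=P_kA\zeta+P_k\phi^\circ$. On the same events, every column satisfies $\|\phi_j^\circ\|\le C$.

For a fresh vector $\phi\sim\mu$, (7) implies
$$\mathbb E\|\phi^\circ\|^2\le C,\qquad \mathbb E\,\phi^\circ\phi^{\circ\top}\preceq(C/t)I .\tag{8}$$
The remaining correlation is measured by
$$|\phi|_k=\|P_kA\zeta\|,\qquad \Lambda_k=\mathbb E|\phi|_k^2=\|P_kA\Pi_Z\|_F^2 .$$
Each $|\cdot|_k$ is a seminorm, and both quantities are nonincreasing in $k$.

### B. Joint Correlation

The score favors columns with a small projected norm. OLS might therefore keep selecting columns with tiny $|\phi|_k$, in which case $\Lambda_k$ would hardly decrease. We show that such vectors form only a small part of the vectors with high scores.

In this subsection the output of the algorithm is held fixed, and $\phi\sim\mu$ is fresh. The vectors that would have won step $k$ form the cone
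$$\mathcal B_k=\{\phi:\ |\langle v_k,\phi\rangle|>\gamma_k\|P_k\phi\|\}.$$
The first lemma is a relative form of the anti-concentration of Gaussian maxima [21].

**Lemma IV.3.** *Let $\mathcal I$ be a nonempty set of steps with $\|\Pi_Hv_k\|\ge1/2$ and $\gamma_k\le1/L$, and put*
$$G(\phi)=\max_{k\in\mathcal I}\big(|\langle v_k,\phi\rangle|-\gamma_k\|P_k\phi\|\big).$$
*Then $\mu\{G\ge-\sigma/\sqrt L\}\le C\big(\mu\{G>0\}+e^{-7L}\big)$.*

*Proof.* See Appendix C. ∎

**Lemma IV.4.** *Assume (7). Let $\mathcal I$ be a set of steps $k\ge2t$ with*
$$\|\Pi_Hv_k\|\ge\tfrac12,\qquad \gamma_k\le2w/\sqrt\alpha,\qquad \Lambda_k\ge\alpha .$$
*If $\mathcal U=\bigcup_{k\in\mathcal I}\mathcal B_k$ has $\mu(\mathcal U)\le1/4$, then*
$$\mu\Big(\bigcup_{k\in\mathcal I}\big(\mathcal B_k\cap\{|\phi|_k\le w\}\big)\Big)\le\frac{CL}{p}\big(\mu(\mathcal U)+e^{-7L}\big).$$

*Proof.* On $\mathcal I$ we have $1/(20t)\le\Lambda_k\le de^{10L}$. So $\mathcal I$ splits into at most $CL$ groups, on each of which $\Lambda\le\Lambda_k<2\Lambda$ for some $\Lambda\ge\alpha$. Fix a group, with first step $k_0$ and last step $k_1$. Let $\mathcal A$ be the union in the statement, restricted to this group. It suffices to prove
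$$p\,\mu(\mathcal A)\le C\big(\mu(\mathcal U)+e^{-7L}\big).\tag{9}$$

By (8), $\mathbb E\|P_{k_0}\phi\|^2\le C\Lambda/\alpha$. Markov's inequality and (F1) show that the vectors $\psi\notin\mathcal U$ with
$$\|P_{k_0}\psi\|\le C\sqrt{\Lambda/\alpha},\qquad c\sqrt\Lambda\le|\psi|_{k_1}\le C\sqrt\Lambda$$
have measure at least $1/2$. By the pigeonhole principle, they contain a set $\mathcal D$ with $\mu(\mathcal D)\ge c/p$ on which
$$a\le|\psi|_{k_1}\le a\Big(1+\frac1{4p}\Big)$$
for some $a\ge c\sqrt\Lambda$. For $1\le i\le p$, define
$$\rho_i=4iw/a,\qquad \mathcal A_i=(1-\rho_i)\mathcal A+\rho_i\mathcal D .$$
These sets have three properties.

*They are large.* We have $\rho_i\le Cpw/\sqrt\Lambda$. By (4), $\rho_i<1$ and $\mu(\mathcal D)^{\rho_i}\ge1/2$. Then (1) gives $\mu(\mathcal A_i)\ge\mu(\mathcal A)/2$.

*They are disjoint.* On $\mathcal A$ we have $|\phi|_{k_1}\le w$. Hence on $\mathcal A_i$ the seminorm $|\cdot|_{k_1}$ lies in $[(4i-1)w,(4i+2)w]$.

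*They lie near $\mathcal U$.* Take $\phi\in\mathcal B_k$ with $k$ in the group, $\psi\in\mathcal D$, and $\phi'=(1-\rho_i)\phi+\rho_i\psi$. Since $\psi\notin\mathcal B_k$, the triangle inequality and (4) give
$$|\langle v_k,\phi'\rangle|-\gamma_k\|P_k\phi'\|\ge-2\rho_i\gamma_k\|P_k\psi\|\ge-\frac{Cpw^2}{\alpha}\ge-\frac{\sigma}{\sqrt L}.$$

Thus $p\,\mu(\mathcal A)/2\le\mu\{G\ge-\sigma/\sqrt L\}$. By (4), $\gamma_k\le1/L$ on $\mathcal I$, so Lemma IV.3 yields (9). ∎

## V. Analysis of OLS in Correlated Dictionaries

We can now prove the main result.

**Theorem V.1.** *There are absolute constants $C_0,C_*$ with the following property. Let $\Phi$ be a dictionary of type $(\Sigma,r)$. Suppose that some integer $1\le t\le N$, with $m,\chi,Q$ as in (2), satisfies*
$$m\le M\le N,\qquad t\ge r+\chi K+C_*\chi^{3/2}L^{7/2}\sqrt M .$$
*Then, with probability at least $1-\delta$, OLS reaches an iteration $k\le C_0t$ at which*
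$$\|y_k\|\le2\|\mathbf e\|,\qquad \|x^k-x\|\le7\|\mathbf e\|/\sqrt Q .$$
*In particular, it recovers $x$ exactly when $\mathbf e=0$.*

*Proof.* Use the scaling of Section IV, and stop OLS at the first $k$ with $\|y_k\|\le2\|\mathbf e\|$. Put $\mathcal B_k=\emptyset$ for steps that are not executed, and let $\mathcal U_k=\bigcup_{j<k}\mathcal B_j$.

**1) The law of the unselected columns.** Let $\mathcal F_k$ be generated by $\Phi_S$ and by the indices and columns selected in the first $k$ steps. Level sets of the scores are $\mu$-null. Apart from these, the history imposes exactly one constraint on each unselected false column: it lies outside $\mathcal U_k$. Given $\mathcal F_k$, these columns are therefore i.i.d. with law $\mu$ conditioned on $\mathcal U_k^c$. For $k\le6t$ there are at least $N/2$ of them.

Let $u_k=\mu(\mathcal U_{k+1}\setminus\mathcal U_k)$. If $u_k>z$, none of these columns lies in the subset of $\mathcal U_k^c$ of measure $z$ on which $f_k$ is largest. So
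$$\mathbb P(u_k>z\mid\mathcal F_k)\le e^{-Nz/2},\qquad \mathbb E\big[e^{Nu_k/4}\mid\mathcal F_k\big]\le2 .$$
Except with probability $2^{6t}e^{-12t}$, which is negligible, it follows that
$$\mu(\mathcal U_{6t})\le48t/N\le1/4 .\tag{10}$$

Call a step $k\in[2t,6t)$ *live* if it is executed, (7) holds, and $\mu(\mathcal U_k)\le1/2$. This event belongs to $\mathcal F_k$. At a live step, every $\mathcal F_k$-measurable set $\mathcal Y$ satisfies
$$\mathbb P(\text{a false column in }\mathcal Y\text{ is selected}\mid\mathcal F_k)\le2N\mu(\mathcal Y).\tag{11}$$

**2) Two consequences of (11).** Let $V_k=\operatorname{span}(v_k)+P_kAZ$, which has dimension at most $d+1$. If $C_1$ is large, (8) and (F2) show that
$$\|\Pi_{V_k}\phi^\circ\|\le w/2,\qquad \|\zeta\|\le w\sqrt t\tag{12}$$
outside a set of measure $2e^{-4L}$. By (11), outside a negligible event, every false column selected at a live step satisfies (12).

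Next put
$$\mathcal W_k=\{|\phi|_k\le w\}\setminus\mathcal U_k,\qquad \pi_k=\mu(\mathcal W_k\cap\mathcal B_k),\qquad z_0=\frac1{100N}.$$
Call a live step that selects a false column *weak* if that column has $|\phi|_k\le w$, and *strong* otherwise. At a weak step with $\pi_k\le z_0$, the selected column belongs to
$$\big\{\phi\in\mathcal W_k:\ \mu\big(\mathcal W_k\cap\{f_k>f_k(\phi)\}\big)\le z_0\big\}.$$
This set is $\mathcal F_k$-measurable and has measure at most $z_0$. By (11), such a step has conditional probability at most $1/50$. The probability that more than $t/2$ of the $4t$ steps are of this kind is at most $(8e/50)^{t/2}$, which is negligible.

We now discard all the negligible events above and those of Lemmas IV.1 and IV.2. The rest of the proof is deterministic. Assume that OLS has not stopped by iteration $6t$, so that all steps in $[2t,6t)$ are live. We claim that
$$\Lambda_{6t}<\alpha .\tag{13}$$
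Suppose not. Then $\Lambda_k\ge\alpha$ at all these steps.

**3) There are at most $t$ weak steps.** At an executed step, $y_k=\Phi(x-x^k)+\mathbf e$ and $\|\mathbf e\|<\|y_k\|/2$. By (5),
$$\|\Pi_{H^\perp}v_k\|\le\tfrac16\cdot\tfrac32+\tfrac12=\tfrac34,$$
so $\|\Pi_Hv_k\|\ge1/2$. The column selected at a weak step has $|\langle v_k,\phi\rangle|\le3w/2$ by (12), and $\|P_k\phi\|\ge\sqrt\alpha$ by (5). Hence $\gamma_k\le2w/\sqrt\alpha$.

Lemma IV.4 therefore applies to the set of weak steps. The sets $\mathcal W_k\cap\mathcal B_k$ are disjoint, so by (10),
$$\sum_{k\text{ weak}}\pi_k\le\frac{CL}{p}\Big(\frac{48t}{N}+e^{-7L}\Big)\le\frac{tz_0}{2}$$
once $C_2$ is large. Thus at most $t/2$ weak steps have $\pi_k>z_0$. By part 2, at most $t/2$ have $\pi_k\le z_0$.

**4) There are at most $t$ strong steps.** Let $\Gamma_k$ be the matrix of the quadratic form $\|P_kA\zeta\|^2$ on $Z$. We use the standard potential
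$$\Psi_k=\ln\det(I+t\Gamma_k)\ge0 .$$
It is nonincreasing, and $\Psi_{2t}\le CL^2$ by (7).

If $\phi$ is selected, then $\Gamma_{k+1}=\Gamma_k-aa^\top$ with $a=\Pi_ZA^\top P_k\phi/\|P_k\phi\|$. The matrix determinant lemma and the Cauchy–Schwarz inequality give
$$\Psi_k-\Psi_{k+1}\ge a^\top(\Gamma_k+I/t)^{-1}a\ge\frac{\langle a,\zeta\rangle^2}{|\phi|_k^2+\|\zeta\|^2/t}.$$
At a strong step put $X=|\phi|_k>w$. By (12), the last denominator is at most $2X^2$, and
$$\langle a,\zeta\rangle=\frac{X^2+\langle P_kA\zeta,\phi^\circ\rangle}{\|P_k\phi\|}\ge\frac{X^2}{2(X+C)}.$$
The potential thus falls by at least $X^2/(8(X+C)^2)\ge cw^2$. The number of strong steps is at most $CL^2/w^2=Ct/C_1^2$, which is at most $t$ for large $C_1$.

At most $K\le t$ steps select true columns. We have accounted for at most $3t$ of the $4t$ steps, a contradiction. This proves (13).

**5) Termination.** By (13), Lemma IV.2, and $K\le t/\chi=20\alpha t$,
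$$\sum_{i\in S}\|P_{6t}\phi_i\|^2\le2\Lambda_{6t}\|\Xi_S\|^2+CK\le C\alpha t .$$
If OLS had not stopped by iteration $k_1=(C_0-1)t$, Lemma II.1 would give $k_1-6t\le K+Ct$. This is false for a sufficiently large integer $C_0$.

So OLS stops at some $k\le(C_0-1)t$. There $\|\Phi(x^k-x)\|\le3\|\mathbf e\|$, and $x^k-x$ is $C_0t$-sparse. In the original scaling, the lower bound in (5) reads $\|\Phi h\|\ge\sqrt{Q/5}\,\|h\|$. The error bound follows. ∎

The theorem needs only one stretch of the spectrum, from $\lambda_{t+1}$ to $\lambda_m$, on which the decay is moderate. A pigeonhole argument finds such a stretch for every covariance.

**Corollary V.1.** *Let the columns be i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma$ has condition number $\kappa$, and let $\mathbf e=0$. Put*
$$\ell=\lceil C_*\ln(eN/K)\rceil,\qquad \omega=\exp\sqrt{\ln\kappa\,\ln\ell}.$$
*There is an absolute constant $C'$ such that OLS recovers $x$ with probability at least $1-\delta$ whenever*
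$$N\ge M\ge C'\big(\omega^2K\ln(eN/K)+\omega^5L^9\big).$$
*If $\kappa$ and $1/\delta$ are polynomially bounded in $N$, the right side is $KN^{o(1)}$.*

*Proof.* Let $j_0=\max\{1,\lceil\sqrt{\ln\kappa/\ln\ell}\,\rceil\}$. Then $\kappa^{1/j_0}\le\omega$ and $\ell^{j_0}\le\ell\omega$. Put
$$t_j=\ell^j\big\lceil\omega K+C_*\omega^{3/2}L^{7/2}\sqrt M\,\big\rceil .$$
The hypothesis gives $t_{j_0}\le M$. The ratios $\lambda_{t_j}/\lambda_{t_{j+1}}$ for $0\le j<j_0$ have product at most $\kappa$, so one of them is at most $\omega$. For that $j$, the choice $t=t_j$ has $m\le t_{j+1}$ and $\chi\le\omega$. Theorem V.1 applies. ∎

## VI. Signal Recovery Using OLS with Hybrid Dictionaries

### A. OLS without modification

**Corollary VI.1.** *Let $\Phi$ be a generalized hybrid dictionary of order $r$ with any $T>0$, or more generally any dictionary of type $(I/M,r)$. There is an absolute constant $C'$ such that, if*
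$$N\ge M\ge C'\big((K+r)\ln(eN/K)+L^9\big),$$
*then with probability at least $1-\delta$ OLS attains $\|x^k-x\|\le7\|\mathbf e\|$ within $\mathcal O(K+r+L^{7/2}\sqrt M)$ iterations.*

*Proof.* Here $\chi=Q=1$. Take $t=K+r+\lceil C_*L^{7/2}\sqrt M\rceil$. The hypothesis gives $t\le m\le M$, so Theorem V.1 applies. ∎

**Remark 1.** If $K\ge L^8$ and $r\le K$, this gives $\mathcal O(K\ln(eN/K))$ measurements and, for $M$ of that order, $\mathcal O(K)$ iterations. These are the orders known for uncorrelated dictionaries, now valid uniformly in $T$.

### B. OLS with a warm start

The idea of preselecting a column comes from [1]. We preselect the first $q$ columns of the dictionary, so that $T^0=\{1,\dots,q\}$. This requires no knowledge of $T$ or of the vectors $a_j$.

**Theorem VI.1.** *For each $\varepsilon\in(0,1)$ there are $C_\varepsilon,c_\varepsilon>0$ with the following property. Let $\Phi$ be a generalized hybrid dictionary of order $r\ge0$ with any $T>0$, and let $\mathbf e=0$. Let $\nu$ be an integer with $1\le\nu\le1+c_\varepsilon K$, and suppose that*
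$$N\ge M\ge(2+\varepsilon)K\ln\frac{N}{\nu\delta}+C_\varepsilon(K+r+L).$$
*Then, with probability at least $1-\delta$, OLS warm-started with $q=\lceil\varepsilon M/100\rceil$ columns recovers $x$ in at most $K+\nu-1$ further iterations. For $r=0$, any smaller $q$ may be used.*

*Proof.* Put $\eta=\varepsilon/100$ and $D=K+r+L+\nu\ln(eN/\nu)$. In this proof $C,c$ may depend on $\varepsilon$, but not on $C_\varepsilon$ or $c_\varepsilon$. We have
$$\nu\ln(eN/\nu)\le c_\varepsilon(K+M)+1+L .$$
So we can make $D/M$ as small as we wish, and we may assume $\nu\le2K$.

**1) The effect of the warm start.** Write $b=B\tilde u$ with $\mathbb E\tilde u\tilde u^\top=I_r$. By Hoeffding's lemma, $\langle\theta,\tilde u\rangle$ has sub-Gaussian norm at most $C\|\theta\|$ for every $\theta$. The matrix $[\tilde u_1\cdots\tilde u_q]^\top$ therefore has smallest singular value at least $\sqrt q-C\sqrt r-z$, with probability at least $1-2e^{-cz^2}$ [22, Theorem 5.39].

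Outside a negligible event, this singular value is at least $\sqrt q/2$, and $\|[n_1\cdots n_q]\|\le C$ by (F4). The argument for (6) then gives
$$\|P_0B\|\le C/\sqrt M .\tag{14}$$
This step is not needed when $r=0$. Condition on the first $q$ columns, remove their indices from $S$, and let $\Pi$ project onto the range of $P_0B$.

**2) Singular values.** Outside a negligible event, for every set $F$ of at most $\nu$ remaining false indices, the matrix $X=P_0\Phi_{S\cup F}$ satisfies
$$\|\Pi X\|\le\beta:=C\sqrt{D/M},\qquad \sigma_{\min}^2(X)\ge1-2\eta,\qquad \max_{i\in S\cup F}\|P_0\phi_i\|^2\le1+\eta .\tag{15}$$
Indeed, for a unit vector $\theta$ in the range of $\Pi$, (14) gives $\mathbb E\exp(cM\langle\theta,\phi_i\rangle^2)\le2$. Hence
$$\mathbb P\big(cM\|X^\top\theta\|^2>z\big)\le2^{3K}e^{-z}.$$
Take $z=CD$, and use a union bound over $F$ and over a $1/2$-net of at most $5^r$ vectors $\theta$. This proves the first bound.

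The columns of $(P_0-\Pi)X$ are Gaussian with covariance $(P_0-\Pi)/M$. Its trace lies between $1-\eta-(r+1)/M$ and $1$. The other two bounds now follow from (F4) with $z^2=CD$.

**3) Leaving out one column.** Run OLS until the residual vanishes or $\nu$ false columns have been selected. Fix a false index $j>q$, and consider the same run with column $j$ deleted. This reduced run has at most $3K$ steps and is independent of $(n_j,b_j)$.

From now on $T^k,P_k,y_k,E_k,f_k,\gamma_k$ refer to the reduced run. If the original run selects $j$, then $f_l(\phi_j)\ge\gamma_l$ at some step $l$. We bound the probability of this given the other columns, assuming (15) for the sets $F$ that avoid $j$.

Projecting out some columns cannot decrease the smallest singular value of the remaining ones below that of the whole matrix [1, Lemma IV.4]. By (15), the normalized projected columns at step $k$ thus have Gram matrix at least $(1-3\eta)I$. As in [11], adding any $h$ of them lowers $E_k$ by at most $h\gamma_k^2E_k/(1-3\eta)$. Applying this to $S\setminus T^k$ and to $T^l\setminus T^k$ gives
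$$\gamma_k^2\ge\frac{1-3\eta}{K},\qquad E_l\ge\Big(1-\frac{(l-k)\gamma_k^2}{1-3\eta}\Big)E_k\quad(l\ge k).\tag{16}$$

Give step $k$ the level $i=\lfloor K\gamma_k^2/(1-3\eta)\rfloor\ge1$. The steps of level $i$ can be covered by at most $Ci$ intervals $[k,\,k+\eta K/(i+1)]$, each starting at a step of level $i$. On such an interval, (16) gives $E_l\ge(1-\eta)E_k$.

Project $\phi_j$ away from the range of $B$ and from all selected and preselected columns. The result is Gaussian in dimension at least $M-q-r-3K$. So, except with probability $2e^{-4L}$, we have $\|P_l\phi_j\|^2\ge1-2\eta$ for all $l$. In that case, a win at a step $l$ of level $i$, in the interval starting at $k$, requires
$$|\langle y_l,\phi_j\rangle|\ge\tau_i\sqrt{E_k},\qquad \tau_i^2=(1-6\eta)\,i/K .\tag{17}$$

**4) The probability of (17).** The residuals have orthogonal increments, an observation used for OMP in [5]. Read backwards in $l$, the variables $\langle y_l,n_j\rangle$ are partial sums of independent centered Gaussians. Lévy's maximal inequality gives
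$$\mathbb P\Big(\max_{l\ge k}|\langle y_l,n_j\rangle|\ge(1-\eta)\tau_i\sqrt{E_k}\Big)\le4e^{-(1-8\eta)iM/(2K)} .$$

For the other part, $\langle y_l,b_j\rangle=\langle\Pi y_l,P_0B\tilde u_j\rangle$. The set $\{\Pi y_l/\sqrt{E_k}:l\ge k\}\cup\{0\}$ has diameter at most $4\beta$ by (15). Its covering number at scale $u$ is at most $2+u^{-2}$, because $\|y_l-y_{l'}\|^2=|E_l-E_{l'}|$. Its entropy integral is therefore at most $C$.

By (14) and Dudley's tail bound [20, Theorem 8.1.6],
$$\max_{l\ge k}|\langle y_l,b_j\rangle|\le C(1+\beta z)\sqrt{E_k/M}$$
with probability at least $1-2e^{-z^2}$. For $z^2=iM/K$ and small $D/M$, the right side is below $\eta\tau_i\sqrt{E_k}$.

Summing over intervals and levels, the probability that (15) holds and $j$ is selected is at most
$$2e^{-4L}+\sum_{i\ge1}Ci\,e^{-(1-8\eta)iM/(2K)}\le\frac{\nu\delta}{2N}.$$
Here we used $(1-8\eta)(2+\varepsilon)\ge2$ and took $C_\varepsilon$ large.

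By Markov's inequality, the probability that (15) holds and $\nu$ false columns are selected is at most $\delta/2$. The negligible events contribute at most $\delta/2$. In the remaining case, the residual vanishes within $K+\nu-1$ steps. The estimate then equals $x$, because any $M$ columns are almost surely linearly independent. ∎

**Remark 2.** Take $r=0$, $q=1$ and $\nu=1$, and regard the dummy column as an extra dictionary column. Since $\ln N\le3\ln(N/K)$ when $N>K^{3/2}$, we recover Theorem V.1 of [1] in the range assumed in its proof. For fixed $\varepsilon$ and $\delta$, the choice $\nu=1+\lfloor c_\varepsilon K\rfloor$ gives
$$M=(2+\varepsilon)K\ln(N/K)+\mathcal O(K+r+\log N)$$
for every $r$ and $T$, without that restriction on $N$.

## VII. Conclusion

We have extended the $\mathcal O(K\log(N/K))$ guarantee for OLS from uncorrelated dictionaries to dictionaries of arbitrarily high coherence. The proof establishes the decorrelation proposed in [1] without assuming that the earlier selections are correct. The first $2t$ selections remove all but logarithmically many strong directions, and the next $4t$ remove the rest.

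The guarantees hold for each fixed support, and Theorem V.1 uses more than $K$ iterations. We have not proved matching lower bounds. It remains to determine how far the term $L^9$ can be reduced without a warm start, and whether the dependence on $\kappa$ can be made polylogarithmic.

## Appendix A: Proof of Lemma II.1

Let $S_k=\operatorname{supp}x\setminus T^k$ and $\ell_i=\|P_{k_0}\phi_i\|$. The sets $S_k$ decrease, so we may relabel the indices so that $S_k=\{1,\dots,j(k)\}$. Put
$$V_j=\sum_{i\le j}\ell_i|x_i|,\qquad s_j=\sum_{i\le j}x_i^2 .$$
For $k_0\le k<k_1$,
$$E_k=\langle y_k,y\rangle\le\gamma_k\sqrt{E_k}\,V_{j(k)}+E_k/2 .$$
Since $E_{k+1}^{-1}-E_k^{-1}\ge\gamma_k^2/E_k$, this implies
$$1\le4V_{j(k)}^2\big(E_{k+1}^{-1}-E_k^{-1}\big).\tag{18}$$
For $k_0\le k\le k_1$ we also have $\frac32\|y_k\|\ge\|\Phi(x-x^k)\|$. Hence $E_k\ge\frac49\alpha s_{j(k)}$.

Call a step *idle* if $j(k+1)=j(k)$. At most $K$ steps are not idle. Sum (18) over the idle steps, writing $V_{j(k)}^2=\sum_{j\le j(k)}(V_j^2-V_{j-1}^2)$. For fixed $j$, the increments of $E_k^{-1}$ over the idle steps with $j(k)\ge j$ sum to at most the value after the last such step. That value is at most $9/(4\alpha s_j)$. The number of idle steps is therefore at most
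$$\frac9\alpha\sum_jX_j,\qquad X_j=\frac{V_j^2-V_{j-1}^2}{s_j}.$$

It remains to prove the Hardy-type inequality $\sum X_j\le4\sum\ell_j^2$. Let
$$\rho_j=V_j/\sqrt{s_j},\qquad \rho_0=0,\qquad \beta_j=|x_j|/\sqrt{s_j},\qquad z_j=\beta_j\rho_{j-1}.$$
Then $X_j=\rho_j^2-\rho_{j-1}^2+z_j^2$, so $\sum z_j^2\le\sum X_j$. On the other hand,
$$X_j=\ell_j^2\beta_j^2+2\ell_jz_j\sqrt{1-\beta_j^2}\le2\ell_j^2+z_j^2/2 .$$
Summing over $j$ gives the inequality. ∎

## Appendix B: Proof of Lemma IV.2

The two norm bounds follow from (F2), since $K\le t$ and $\sqrt t\ge C_*L$. We bound the probability that they hold while an eigenvalue claim fails. The first argument uses random rounding, as in [23].

Let $\epsilon>0$ be a small absolute constant. Suppose that $\Xi_J\Xi_J^\top$ has $d+1$ eigenvalues below $\epsilon^2t$. Then there is a $t\times d$ matrix $U$ with orthonormal columns, all orthogonal to $\mathbb E\xi$, such that $\|\Xi_J^\top U\|_F^2\le\epsilon^2td$.

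Round each entry of $U$, independently and without bias, to a neighboring point of $(\epsilon/\sqrt t)\mathbb Z$. Averaged over the rounding, the error matrix $\Delta$ satisfies
$$\mathbb E\|\Xi_J^\top\Delta\|_F^2\le\frac{\epsilon^2d}{t}\|\Xi_J\|_F^2\le C\epsilon^2td,\qquad \mathbb E\|U^\top\Delta\|_F^2\le\frac{\epsilon^2d^2}{t}\le\epsilon^2 .$$
So some rounded matrix $W=U+\Delta$ has
$$\|\Xi_J^\top W\|_F\le C\epsilon\sqrt{td}\tag{19}$$
and $\sigma_{\min}(U^\top W)\ge1/2$. Since
$$\operatorname{Cov}\xi=I-(\mathbb E\xi)(\mathbb E\xi)^\top\succeq UU^\top,$$
we get $\operatorname{Cov}(W^\top\xi)\succeq I/4$.

The columns of $W$ are grid points of norm at most $2$. By a volume comparison, there are at most $(C/\epsilon)^{td}$ such matrices. Fix $J$ and one such $W$ with $\operatorname{Cov}(W^\top\xi)\succeq I/4$. By (F3) in dimension $2td$, the event (19) has probability at most $(C\epsilon)^{2td}$. As $N\le e^d$, the union bound is
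$$N^{2t}(C/\epsilon)^{td}(C\epsilon)^{2td}\le(C\epsilon)^{td}.$$
This is negligible for small $\epsilon$.

For the last claim take $\epsilon=e^{-5L}$, and fix an $\epsilon$-net of the unit sphere with at most $(3/\epsilon)^t$ points. If $\|\Xi_J^\top u\|\le\epsilon$ for a unit vector $u$, then some net point $u'$ has $|\langle u',\xi_j\rangle|\le C\sqrt t\,\epsilon$ for all $j\in J$. By (F1) and independence, the total probability is at most
$$N^{2t}(3/\epsilon)^t(C\sqrt t\,\epsilon)^{2t}\le(Ce^{-2L})^t .\qquad∎$$

## Appendix C: Proof of Lemma IV.3

Since $\Sigma\succeq\sigma^2\Pi_H$, we can write $\phi=b_0+\sigma g$ in law, where $g$ is standard Gaussian on $H$ and independent of $b_0$. It suffices to prove the bound for fixed $b_0$.

Let $s_k=\mathbb E_g\|P_k\phi\|$ and $a_k=\Pi_Hv_k/\|\Pi_Hv_k\|$. Call $g$ *good* if, for all $k\in\mathcal I$,
$$\big|\,\|P_k\phi\|-s_k\big|\le4\sigma\sqrt L,\qquad |\langle a_k,g\rangle|\le4\sqrt L .$$
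By Gaussian concentration and $|\mathcal I|\le N$, the vector $g$ is good except with probability $4e^{-7L}$. Define
$$F(g)=\max_{k\in\mathcal I,\ \pm}\ \frac{\pm\langle v_k,\phi\rangle-\gamma_ks_k}{\sigma\|\Pi_Hv_k\|}.$$
This is a maximum of affine functions of $g$ with unit gradients $\pm a_k$. For good $g$, the hypotheses give
$$G\ge-\sigma/\sqrt L\ \Rightarrow\ F\ge-10/\sqrt L,\qquad F\ge9/\sqrt L\ \Rightarrow\ G>0 .$$

Partition the set of good $g$ with $F(g)\ge-10/\sqrt L$ according to the first affine function that attains the maximum. Translate each part by $19/\sqrt L$ along the gradient of its function. That function increases by $19/\sqrt L$, and no other increases by more, so it remains the first maximizer. The translated parts are therefore disjoint, and they lie in $\{F\ge9/\sqrt L\}$.

Each translation multiplies the Gaussian density by at least $\exp(-76-181/L)\ge c$. Hence
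$$\mathbb P\big(g\text{ good},\ F\ge-10/\sqrt L\big)\le C\,\mathbb P\big(F\ge9/\sqrt L\big)\le C\big(\mathbb P(G>0)+4e^{-7L}\big).$$
Adding the probability that $g$ is not good proves the lemma. ∎
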